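# When Should Evidence Expire?

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker who waives a test on the strength of an earlier result may never learn that the state has changed. We study this trade-off in the evidence-request model of Espitia and Muñoz-Rodríguez (2026), who consider two periods and deterministic mechanisms. We allow any finite horizon and arbitrary randomization. Suppose that both parties find a final test worthwhile under the prior, and that they agree on whether it is worthwhile after each unfavorable result. If the agent's testing cost is above an explicit threshold, a validity window is optimal: the agent is approved exactly when he submits a favorable result in the last periods, whose number we give in closed form. Below the threshold, we obtain an explicit guarantee for every horizon and the exact optimum for two periods. The two-period optimum is random, and for some parameters it never retests after favorable news. For arbitrary costs, we construct an $\varepsilon$-optimal mechanism from polynomially many linear programs.

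## 1 Introduction

Institutions that act on test results must decide how long a result remains valid. A transplant authority, for example, has to say when a patient's laboratory values are too old to support his priority. Accepting older results saves tests. It also changes behavior, because a patient who has secured priority has no reason to report a later improvement, and one who has not may take additional tests in search of a favorable result.

Espitia and Muñoz-Rodríguez (2026), henceforth EM, formalize this problem. A principal wants to match a binary decision to a changing state, and she obtains evidence only through an agent who always wants approval. Their main result (Proposition 4) finds the best deterministic mechanism when there are two periods and testing costs are intermediate. They leave longer horizons open.

A longer horizon creates a new difficulty. An agent who conceals a result holds a private belief, which affects all his later choices. Every promise made to a silent agent must therefore be weighed against the incentives of all the agents who could be hiding behind that silence. Randomization and early requests give the principal many ways to try to separate them.

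We obtain three results. The first two assume that both parties find a final test worthwhile under the prior (Assumption 1) and agree on whether it is worthwhile after each unfavorable result (Assumption 2). With two periods, both conditions follow from EM's hypotheses.

First, for every horizon, we bound the principal's payoff from any random, history-dependent mechanism by her payoff from a particular *window mechanism*. This mechanism approves the agent if and only if he submits a favorable result on or after a fixed date. It is incentive compatible, and hence optimal, exactly when the agent's cost is at least an explicit threshold. Below the threshold, a lottery between two windows secures an explicit share of the possible gain (Proposition 2).

Second, we solve the remaining case exactly when there are two periods (Proposition 3). Together, these two results give the optimum over all mechanisms on EM's entire parameter region. Below the threshold the optimum strictly improves on their mechanism. Their bias toward retesting after favorable news becomes smaller or disappears.

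Third, without either assumption, we construct a mechanism within $\varepsilon$ of the optimum from linear programs whose number and size are polynomial in the horizon and $1/\varepsilon$ (Proposition 4). We do not obtain a closed form in this generality.

### 1.1 Related literature

The model, the baseline, the use of forcing mechanisms, and the two mechanisms that our windows generalize are due to EM. Our contribution is the analysis of longer horizons and of randomization.

Regarding disclosure, silence is ambiguous here for the same reason as in Dye (1985). Kremer, Schreiber and Skrzypacz (2024) and Kolb and Zhou (2026) study the disclosure of evidence about an evolving state, without a receiver who commits to a mechanism. Kannan et al. (2021) study applicants of fixed type who can retake a test and report their best score.

Regarding design, our revelation argument is the standard one of Myerson (1986). Versions with evidence appear in Deneckere and Severinov (2008), Ben-Porath, Dekel and Lipman (2026), and EM. In Varas, Marinovic and Skrzypacz (2020) and Cetemen and Dilmé (2026), the principal designs tests over time but observes their results herself.

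Finally, Proposition 4 uses promised utilities (Spear and Srivastava, 1987), together with bounds on the payoffs of agents who have deviated (Fernandes and Phelan, 2000). Zhang, Cheng and Conitzer (2022) approximate payoff frontiers in a related planning problem.

## 2 Model

We use EM's model with $T\ge2$ periods.

**Preliminaries.** There is a principal ($P$, she) and an agent ($A$, he). The hidden state $\omega_t\in\{0,1\}$ is a Markov chain with $\Pr[\omega_1=1]=\mu_0\in(0,1)$ and $\Pr[\omega_{t+1}=\omega_t\mid\omega_t]=\rho\in(1/2,1)$. At the end of period $T$, $P$ chooses an assignment $x\in\{0,1\}$. We call $x=1$ *approval*.

**Information acquisition and transmission.** In each period $A$ privately decides whether to test. A test shows him $\omega_t$. If he does not test, he obtains the result for free with probability $\pi\in(0,1)$, independently of everything else. He then reports $r_t=\omega_t$, which requires having observed it, or $r_t=\varnothing$. A result is *favorable* if it equals 1.

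**Payoffs.** If $N$ tests are taken, $A$ receives $x-cN$ and $P$ receives $\mathbb 1[x=\omega_T]-kN$, where $c,k>0$. Thus $P$ minimizes her *loss*
$$L:=\Pr[x\ne\omega_T]+k\,\mathbb E[N],$$
and $A$ minimizes his *shortfall* $\mathbb E[1-x+cN]$. The effective testing costs are $\gamma:=c/(1-\pi)$ and $\kappa:=k/(1-\pi)$.

**Beliefs.** States that are $j$ periods apart differ with probability $a_j:=[1-(2\rho-1)^j]/2$. Let
$$\ell_t:=a_{T-t},\qquad m:=\Pr[\omega_T=1].$$
Under full disclosure, the *public belief* $b$ that $\omega_T=1$ equals $m$ if nothing has been reported. If the last result was reported at $t$, then $b=\ell_t$ if it was unfavorable and $b=1-\ell_t$ if it was favorable. Note that $\ell_t<m<1-\ell_t$.

### 2.1 Mechanisms

The principal commits to a mechanism without transfers. She may randomize privately, exchange messages from finite sets with $A$ in every period, and condition on the whole history. The agent plays a best response and breaks ties in her favor.

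A *direct mechanism* specifies the probability of requesting a test in each period and the final probability of approval, both as functions of past requests and reports. It is *forcing*: an unanswered request ends the interaction with $x=0$. The agent *complies* if he tests exactly when requested and discloses every result.

## 3 Baseline mechanism

Suppose first that $P$ controls testing and sees all results. As in EM's Proposition 1, she need not test before $T$, since a single final test gives a correct decision at cost $k$. At $T$ she compares $k$ with $(1-\pi)\min\{b,1-b\}$. Hence a result of age $j$ replaces the final test when $a_j<\kappa$, whether it is favorable or not.

### 3.1 Window mechanisms

The following conditions are maintained everywhere except in Propositions 1 and 4.

**Assumption 1 (Testing is worthwhile under the prior).** $\kappa\le\min\{m,1-m\}$ and $\gamma\le m$.

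**Assumption 2 (Agreement after unfavorable results).** None of $\ell_1,\dots,\ell_{T-1}$ lies strictly between $\gamma$ and $\kappa$.

Assumption 2 holds for every $T$ if $c=k$. It also holds if $\ell_1\le\min\{\gamma,\kappa\}$. For $T=2$, EM impose Assumption 1 and $\ell_1=1-\rho<\min\{\gamma,\kappa\}$, so their region is contained in ours.

Under these assumptions, every public belief satisfies
$$b\ge\max\{\gamma,\kappa\}\quad\text{or}\quad b\le\min\{\gamma,\kappa\},\tag{1}$$
and the beliefs $m$ and $1-\ell_t$ are of the first kind.

**Definition 1 (Window mechanism).** For $\tau\in\{1,\dots,T\}$, the mechanism $W(\tau)$ approves if and only if $r_t=1$ for some $t\ge\tau$. It requests no test before $T$. It requests a test at $T$ if and only if approval has not yet been secured and $b\ge\max\{\gamma,\kappa\}$.

To choose $\tau$, consider an agent who does not test after period $t<T$. Let $E_t$ be the event that he obtains no favorable result in periods $t+1,\dots,T$, and define
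$$d_t:=\Pr[E_t\mid\omega_t=0],\qquad G_t:=\mathbb E\big[\mathbb 1_{E_t}(1-2\omega_T)\mid\omega_t=0\big].$$
Explicitly, $d_t=(1,0)Z^{T-t}(1,1)^\top$ and $G_t=(1,0)Z^{T-t}(1,-1)^\top$, where
$$Z:=\begin{pmatrix}\rho&(1-\rho)(1-\pi)\\1-\rho&\rho(1-\pi)\end{pmatrix}.$$
The number $G_t$ is positive (see the Appendix). It is what $P$ gains, after an unfavorable result, by waiting for favorable evidence instead of approving. Let
$$K_t:=\ell_t+\sum_{u=t+1}^{T-1}\frac{\pi\,a_{u-t}\,G_u}{(1-\pi)^{T-u}},\qquad H_t:=\ell_t+\sum_{u=t+1}^{T-1}\frac{\pi\,a_{u-t}\,d_u}{(1-\pi)^{T-u}}.$$
Then $K_t$ is strictly decreasing in $t$, and $K_{T-1}=1-\rho$. Define
$$\tau^*:=\min\{t\in\{1,\dots,T-1\}:K_t<k\},$$
with $\tau^*:=T$ if $k\le1-\rho$. Since $\ell_t\le K_t$ and $k<\kappa$, (1) gives
$$\ell_t<k\quad\text{and}\quad\ell_t\le\min\{\gamma,\kappa\}\qquad\text{for }\tau^*\le t<T.\tag{2}$$

### 3.2 Agent's behavior under a window mechanism

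A window gives $A$ no reason to conceal a result, but it may tempt him to test early. For $\tau^*\le t<T$, let $\bar p_t$ be the highest probability that an agent who has not secured approval can assign to $\omega_t=1$ at the start of period $t$, given full disclosure. Thus $\bar p_t=1-a_{t-\tau^*+1}$ if $\tau^*\ge2$, and $\bar p_t=\Pr[\omega_t=1]$ if $\tau^*=1$. Define
$$\bar\gamma:=\max_{\tau^*\le t<T}\frac{(1-\pi)^{T-t-1}\big[\bar p_tH_t-(1-\bar p_t)(1-\pi)\ell_t\big]}{1-(1-\pi)^{T-t}},$$
with $\bar\gamma:=0$ if $\tau^*=T$.

**Lemma 1 (Compliance with a window).** *Under Assumptions 1 and 2, compliance is a best response to $W(T)$. It is a best response to $W(\tau^*)$ if and only if $\gamma\ge\bar\gamma$. Moreover, $\bar\gamma\le(1-\rho)/\pi$ for every $T$.*

## 4 Optimal mechanisms

### 4.1 Incentive compatibility

A direct mechanism is *incentive compatible* (IC) if compliance is a best response.

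**Proposition 1 (Revelation).** *For any mechanism and any best response, some IC direct mechanism induces the same joint distribution of states, tests and assignments.*

### 4.2 The optimal mechanism

Let $L^*$ and $L^0$ be the losses of $W(\tau^*)$ and $W(T)$ under compliance. The following is our main result.

**Proposition 2 (Optimal window).** *Let $T\ge2$, and let Assumptions 1 and 2 hold.*

1. *Every mechanism, random or deterministic, has loss at least $L^*$.*
2. *If $\gamma\ge\bar\gamma$, then $W(\tau^*)$ is optimal. In particular, it is optimal whenever $\pi\gamma\ge1-\rho$.*
3. *If $\gamma<\bar\gamma$, some mechanism has loss $L^0-(\gamma/\bar\gamma)(L^0-L^*)$. It therefore obtains at least a share $\gamma/\bar\gamma$ of the largest possible improvement over $W(T)$.*
4. *$W(T)$ is optimal if and only if $k\le1-\rho$.*

For $T=2$ and $k>1-\rho$, the threshold reduces to EM's,
$$\bar\gamma=\frac{(1-\rho)[\mu_0-(1-\mu_0)(1-\pi)]}{\pi}.$$
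Their Proposition 4 says that, on their region, the best deterministic mechanism is $W(1)$ if $k>1-\rho$ and $\gamma\ge\bar\gamma$, and $W(2)$ otherwise. Proposition 2 shows that these mechanisms remain optimal when randomization is allowed, unless $k>1-\rho$ and $\gamma<\bar\gamma$.

The formula for $K_t$ reflects two costs of approving after a favorable result. The first is the chance $\ell_t$ that the state changes. The second is the unfavorable evidence that $P$ can no longer use, because $A$ would conceal it. The final test is saved only on histories with no further result, which accounts for the powers of $1-\pi$.

The main step of the proof rules out more elaborate schemes. For example, $P$ might sometimes approve a silent agent, and deter concealment by requesting early tests or by rewarding later favorable results less. Lemma 2 in the Appendix shows that none of these helps. Agents who have concealed unfavorable results are more pessimistic than those who are truthfully silent, so penalties on favorable results fall mostly on the latter.

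### 4.3 Lotteries with two periods

We now solve the remaining two-period case. Write $\ell:=1-\rho$ and
$$\delta:=\frac{\pi(\bar\gamma-\gamma)}{\mu_0},\qquad\xi_a:=\frac{k-\ell}{c+\ell},\qquad\xi_b:=\frac{(1-\pi)\rho-\ell}{1-\pi\rho}.$$

**Proposition 3 (Optimal lottery).** *Let $T=2$, let Assumptions 1 and 2 hold, and suppose that $k>1-\rho$ and $\gamma<\bar\gamma$. The minimal loss over all mechanisms is*
$$L^*+\pi^2(\bar\gamma-\gamma)\min\{\xi_a,\xi_b\},$$
*which is strictly less than $L^0$. It is attained by changing $W(1)$ only after $r_1=1$, as follows.*

- *(a) If $\xi_a\le\xi_b$, request a second-period test with probability $\delta/(c+\ell)$, and in that event approve if and only if $r_2=1$. If no test is requested, approve.*
- *(b) If $\xi_a\ge\xi_b$, request no test. Approve for sure if $r_2=1$, and with probability $1-\delta/(1-\pi\rho)$ otherwise.*

To deter a first-period test, $P$ lowers the value of a favorable report by $\delta$. Doing so costs her $\xi_a$ per unit through retesting and $\xi_b$ per unit through occasional rejection, and she uses the cheaper instrument. In case (b) the testing policy is that of $W(1)$, which treats the two first-period results alike.

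**Example 1.** Let $\rho=0.95$, $\pi=0.1$, $\mu_0=0.7$, $c=0.09$ and $k=0.25$. These values lie in EM's region, with $\gamma=0.1<\bar\gamma=0.215$, and case (b) applies. After a favorable report, the best deterministic mechanism always retests and loses $0.25$. The optimal mechanism never retests, rejects an unconfirmed report with probability about $0.018$, and loses about $0.065$.

### 4.4 Arbitrary testing costs

Each disclosure makes the agent's earlier private information irrelevant. The general problem therefore splits into spells of silence, linked only by promised payoffs.

**Proposition 4 (Approximately optimal mechanisms).** *For any parameters of the model and any $\varepsilon\in(0,1)$, a mechanism whose loss is within $\varepsilon$ of the optimum can be constructed by solving $O(T^2/\varepsilon)$ linear programs, each with $O(T^2/\varepsilon)$ variables and constraints.*

## 5 Discussion

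In the baseline, favorable and unfavorable results expire at the same age. Under $W(\tau^*)$, favorable results expire weakly sooner. A favorable result of age $j$ replaces the final test when $j\le T-\tau^*$, while an unfavorable one does so when $a_j<\max\{\gamma,\kappa\}$. By (2), the first condition implies the second. When $W(\tau^*)$ is optimal, the bias that EM identify thus applies to results of intermediate age.

The length of the window does not depend on $c$ or $\mu_0$. Since $K_t$ depends on $t$ and $T$ only through $T-t$, and $a_j\to1/2>k$, it also stops depending on $T$ once $T$ is large.

**Example 2.** Let $\rho=0.95$, $\pi=0.2$, $\mu_0=1/2$, $c=k=0.3$ and $T\ge15$. Both assumptions hold and $\pi\gamma\ge1-\rho$, so $W(\tau^*)$ is optimal. For ages $1,\dots,5$, the values of $K$ are approximately $0.050$, $0.106$, $0.170$, $0.243$ and $0.326$. A favorable result is valid for 4 periods and an unfavorable one for 13. In the baseline both are valid for 13.

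## 6 Conclusions

Under Assumptions 1 and 2 and $\gamma\ge\bar\gamma$, a single validity window is optimal at any horizon. Early requests, lotteries and further communication add nothing. When $\gamma<\bar\gamma$ and there are two periods, the optimum is an explicit lottery.

A closed form remains open for $T\ge3$ with $\gamma<\bar\gamma$, and in general for costs outside the two assumptions. Proposition 4 solves these cases only approximately.

## Appendix A: Omitted Proofs

Let $\Lambda$ be the transition matrix, with rows $\lambda^0=(\rho,1-\rho)$ and $\lambda^1=(1-\rho,\rho)$. Set $\theta_t:=G_t/d_t$ for $t<T$, and $\theta_T:=1$. We record that
$$0<\theta_1\le\dots\le\theta_T=1,\qquad\Pr[E_t\mid\omega_t=1]\le\Pr[E_t\mid\omega_t=0].\tag{3}$$
Indeed, $Z=\Lambda\,\mathrm{diag}(1,1-\pi)$. Acting on nonnegative row or column vectors, both factors preserve the property that the first coordinate is (strictly) larger than the second. This gives $G_t>0$ and the last inequality. Next, $\theta_t=(1-o)/(1+o)$, where $o$ is the ratio of the second to the first coordinate of $(1,0)Z^{T-t}$. Since $\det Z>0$, multiplication by $Z$ is an increasing map on such ratios. Starting from the ratio zero, $o$ therefore increases with $T-t$.

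### Proof of Lemma 1

Under any $W(\tau)$, a report affects $x$ only by securing approval. We may therefore restrict attention to strategies that disclose everything, so that $A$'s belief is the public one. Once approval is secured, he does not test. Otherwise, a test at $T$ raises the probability of approval by $(1-\pi)b$ at cost $c$, so by (1) he obeys at $T$.

By the one-shot deviation principle, it remains to consider a single test at $t<T$. Let $p$ be his probability that $\omega_t=1$. Let $\Gamma_t(p)$ be the expected reduction in his shortfall from having a period-$t$ result rather than none, given later compliance. A test gains $(1-\pi)\Gamma_t(p)-c$, so obedience means $\Gamma_t(p)\le\gamma$.

For an agent not yet approved, let $S^1(p)$ be his shortfall after period $t$ if he tests at $T$ whenever no result arrives in between, and complies otherwise. Let $S^0(p)$ be the same without that test. Both are affine in $p$, and
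$$S^1(p)-S^0(p)=(1-\pi)^{T-t-1}[c-(1-\pi)b],$$
where $b$ is the belief about $\omega_T$ implied by $p$. Compliance gives $S:=\min\{S^0,S^1\}$, and $S(1)=S^1(1)$.

If $t<\tau$, then
$$\Gamma_t(p)=S(p)-pS(1)-(1-p)S(0)\le(1-p)[S^1(0)-S(0)]\le(1-\pi)^{T-t}\gamma<\gamma.\tag{4}$$
This proves the claim about $W(T)$.

Now let $\tau=\tau^*\le t<T$. By (2), no request follows an unfavorable report in the window, so $S(0)=S^0(0)=d_t$. Conditioning on the next result gives $S^1(1)=(1-\pi)^{T-t-1}(c+H_t)$. A favorable report leaves no shortfall. Hence
$$\Gamma_t(p)=S(p)-(1-p)d_t\le(1-\pi)^{T-t-1}\big[c+pH_t-(1-p)(1-\pi)\ell_t\big].\tag{5}$$
The right side increases in $p$. The belief $\bar p_t$ occurs with positive probability and has $b\ge\gamma$, so (5) is an equality there. Substituting $c=(1-\pi)\gamma$ shows that obedience at all these histories is equivalent to $\gamma\ge\bar\gamma$.

Finally, $(1-\pi)^{T-t-1}H_t$ is the probability of rejection under the plan defining $S^1(1)$. Rejection requires the state to reach 0 for the first time at some date $t+1+i\le T$, with no free result in the $i$ periods before. Thus
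$$(1-\pi)^{T-t-1}H_t\le(1-\rho)\sum_{i=0}^{T-t-1}(1-\pi)^i=\frac{1-\rho}{\pi}\big[1-(1-\pi)^{T-t}\big],$$
which gives $\bar\gamma\le(1-\rho)/\pi$. ∎

### Proof of Proposition 1

Let $P$ privately simulate the original mechanism and $A$'s best response, treating his actual reports as the simulated agent's observations. She requests a test when the simulated agent tests, and she implements the simulated assignment. If a request is unanswered, she stops and sets $x=0$. Her random draws are independent of the states, so this procedure is described by probabilities conditional on past requests and reports. Compliance reproduces the original outcome.

Any deviation can be copied in the original mechanism by an agent who runs the simulation of his strategy himself, since he holds all the evidence that it submits. Where the deviation leaves a request unanswered, he stops testing and obtains a continuation payoff of at least zero. Hence no deviation is profitable. ∎

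### Continuations

A *continuation* $M$ from period $s$ is a direct mechanism for periods $s,\dots,T$. Define column vectors, indexed by $\omega_s$ and computed under compliance:
$$X(M):=\mathbb E[(1-x)(2\omega_T-1)+kN\mid\omega_s],\qquad D(M):=\mathbb E[1-x+cN\mid\omega_s].$$
Here $N$ counts tests from $s$ on. If the row vector $n$ is the distribution of $\omega_s$ and $b=\Pr_n[\omega_T=1]$, the loss is $1-b+nX(M)$.

Let $B(M)$ be the shortfall vector of the *idle* strategy, which takes no test until a free result arrives, discloses that result, and complies afterwards.

Fix whether a test is requested at $s$. Write $M^r$ for the continuation after report $r$. If $s=T$, write $y_r$ for the probability of rejection after $r$. An agent with an unfavorable result can conceal it and then be idle. Incentive compatibility therefore requires
$$\begin{aligned}
\lambda^0D(M^0)&\le\lambda^0B(M^\varnothing)&&\text{if }s<T\text{ and there is no request},\\
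\lambda^0D(M^0)&\le1&&\text{if }s<T\text{ and there is a request},\\
y_0&\le y_\varnothing&&\text{if }s=T\text{ and there is no request}.
\end{aligned}\tag{FD}$$
Call $M$ *admissible* if (FD) holds at every history that compliance can reach. Neither these histories nor the inequalities depend on the full-support distribution of $\omega_s$. Every on-path continuation of an IC mechanism is admissible.

For $s\ge\tau^*$, let $W_s^0$ and $W_s^1$ be the continuations that approve if and only if a favorable result is reported in $s,\dots,T$, with the following requests. The first never requests a test. The second requests one only at $T$, if nothing was reported in $s,\dots,T-1$. Then $B(W_s^0)=B(W_s^1)=D(W_s^0)$. Conditioning on the first result gives, for any real $\eta$,
$$n(X+\eta D)(W^j_s)=(1-\pi)^{T-s}R^j_\eta(b)-\sum_{u=s}^{T-1}\pi(1-\pi)^{u-s}\Pr\nolimits_n[\omega_u=0]\,(\theta_u-\eta)\,d_u,\tag{6}$$
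where
$$R^0_\eta(b):=(1-\pi)(1+\eta)b-(1-\eta)(1-b),\qquad R^1_\eta(b):=k+\eta c-(1-\eta)(1-b).$$

In the next lemma, $\nu$ collects the multipliers on agents who have concealed earlier results. The condition $\nu\ge zn$ says that they are more pessimistic than the compliant agent.

**Lemma 2 (Two continuations suffice).** *Let $\tau^*\le s\le T$ and $\eta\le\theta_s$. Let $n=(n_0,n_1)$ be a probability vector with full support. Let $\nu=(\nu_0,\nu_1)\ge0$ satisfy $\nu\ge zn$, where $z:=\nu_1/n_1$. Define*
$$\Phi(M):=n(X+\eta D)(M)-\nu B(M).$$
*If $\Phi(W_s^0)\ge0$ and $\Phi(W_s^1)\ge0$, then $\Phi(M)\ge0$ for every admissible continuation $M$ from $s$.*

*Proof.* Write $Y:=X+\eta D$ and $h:=\nu_0+(1-\pi)\nu_1$. No free result arrives after $s$ with probability $(1-\pi)^{T-s}$, so $\nu B(W^j_s)\ge(1-\pi)^{T-s}h$. By (3), the sum in (6) is nonnegative. The hypotheses therefore give
$$R^0_\eta(b)\ge h\ge0,\qquad R^1_\eta(b)\ge h\ge0.\tag{7}$$
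In particular, $-1\le\eta\le1$ and $k+\eta c\ge0$.

We use backward induction on $s$. Since $\Phi$ is linear in the probability of a request at $s$, we treat the cases with and without a request separately.

*The last period.* Put $\alpha_1:=(1+\eta)n_1-\nu_1$ and $\alpha_0:=(1-\eta)n_0+\nu_0\ge0$. Then $\Phi(W^0_T)=(1-\pi)\alpha_1-\alpha_0\ge0$, so $\alpha_1\ge0$. Without a request, (FD) gives
$$\Phi(M)=\pi(\alpha_1y_1-\alpha_0y_0)+(1-\pi)(\alpha_1-\alpha_0)y_\varnothing\ge y_\varnothing\,\Phi(W^0_T)\ge0.$$
With a request,
$$\Phi(M)=k+\eta c+[(1+\eta)n_1-\pi\nu_1]y_1-[(1-\eta)n_0+\pi\nu_0]y_0-(1-\pi)(\nu_0+\nu_1).$$
This is smallest at $y_1=0$, $y_0=1$, where it equals $R^1_\eta(b)-h\ge0$.

Now let $s<T$, and assume the lemma for $s+1$.

*Step 1: silence.* Define
$$\hat\nu:=\Big(\frac{\nu_0+\pi(\theta_s-\eta)n_0}{1-\pi},\ \nu_1\Big),\qquad\Phi'(M'):=n\Lambda Y(M')-\hat\nu\Lambda B(M').$$
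If there is no request at $s$, then
$$\Phi(M)=\pi n_1\lambda^1(Y-zD)(M^1)+\pi\lambda^0(n_0Y-\nu_0D)(M^0)+(1-\pi)\big[n\Lambda Y-\nu\Lambda B\big](M^\varnothing).\tag{8}$$
For $M=W^j_s$, the first term is zero. The second is $-\pi[n_0(\theta_s-\eta)+\nu_0]d_s$, and $d_s=\lambda^0B(W^j_{s+1})$. Hence $(1-\pi)\Phi'(W^j_{s+1})=\Phi(W^j_s)\ge0$.

Write $\hat\nu=zn+(e,0)$ with $e\ge0$, so that $\hat\nu\Lambda=z\,n\Lambda+e\lambda^0$. Since $(n\Lambda)_0\le\rho$ and $(n\Lambda)_1\ge1-\rho$,
$$\frac{(\hat\nu\Lambda)_0}{(n\Lambda)_0}\ge z+e\ge\frac{(\hat\nu\Lambda)_1}{(n\Lambda)_1}.$$
Also $\eta\le\theta_{s+1}$. The induction hypothesis gives $\Phi'(M')\ge0$ for every admissible $M'$ from $s+1$.

*Step 2: an unfavorable report.* We have $\lambda^0(X+\theta_sD)(W^0_{s+1})=0$ by the definition of $\theta_s$. By (6) and (2),
$$\lambda^0(X+\theta_sD)(W^1_{s+1})=(1-\pi)^{T-s-1}\big[k+\theta_sc-(1-\pi)(1+\theta_s)\ell_s\big]\ge0.$$
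Apply the induction hypothesis with $(n,\nu,\eta)$ replaced by $(\lambda^0,0,\theta_s)$. For every admissible $M'$,
$$\lambda^0X(M')\ge-\theta_s\,\lambda^0D(M').\tag{9}$$

*Step 3: a favorable report.* Fix $j$ and let $f(\omega):=\lambda^\omega(Y-zB)(W^j_{s+1})$. Since $\hat\nu\ge zn$,
$$n_0f(0)+n_1f(1)\ge\Phi'(W^j_{s+1})\ge0.$$
In (6), $R^j_\eta$ is nondecreasing in $b$ because $|\eta|\le1$. Each $\Pr[\omega_u=0]$ is smaller after $\omega_s=1$ than after $\omega_s=0$, and $\theta_u\ge\eta$. By (3), $\lambda^1B(W^j_{s+1})\le\lambda^0B(W^j_{s+1})$. Thus $f(1)\ge f(0)$, and so $f(1)\ge0$.

Moreover, $\lambda^1D(W^j_{s+1})\le\lambda^1B(W^j_{s+1})$. The difference is zero for $j=0$, and for $j=1$ it is $(1-\pi)^{T-s}[\gamma-(1-\ell_s)]\le0$. Hence $\lambda^1(Y-zD)(W^j_{s+1})\ge0$ for both $j$. Apply the induction hypothesis with $(\lambda^1,0,\eta-z)$. For every admissible $M'$,
$$\lambda^1(Y-zD)(M')\ge0.\tag{10}$$

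*Step 4: no request at $s$.* By (10), the first term of (8) is nonnegative. By (9) and (FD), the second is at least $-\pi[n_0(\theta_s-\eta)+\nu_0]\,\lambda^0B(M^\varnothing)$. Therefore $\Phi(M)\ge(1-\pi)\Phi'(M^\varnothing)\ge0$.

*Step 5: a request at $s$.* In this case
$$\Phi(M)=k+\eta c+\sum_{\omega=0,1}\lambda^\omega(n_\omega Y-\pi\nu_\omega D)(M^\omega)-(1-\pi)(\nu_0+\nu_1).$$
The term with $\omega=1$ is nonnegative by (10) and $D\ge0$. For the other term, $Y$ is the conditional expectation of
$$(1-x)(2\omega_T-1+\eta)+(k+\eta c)N\ \ge\ -(1-\eta)\mathbb 1[\omega_T=0].$$
Hence $n_0\lambda^0Y(M^0)\ge-(1-\eta)(1-b)$. Using $\lambda^0D(M^0)\le1$ and (7), we obtain $\Phi(M)\ge R^1_\eta(b)-h\ge0$. ∎

### Proof of Proposition 2

Write $\tau=\tau^*$. For $s\ge\tau$ let $X_s^*(n):=\min_jnX(W^j_s)$. By (6), $j=1$ attains the minimum when $b\ge\kappa$, and $j=0$ does when $b\le\kappa$. By (1), $W(\tau)$ attains $X^*_s$ at every history at which approval has not been secured. For $\max\{1,\tau-1\}\le t<T$, formula (6) also gives
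$$\lambda^1X(W^1_{t+1})=(1-\pi)^{T-t-1}(k-K_t).\tag{11}$$

*Step 1: requests.* The continuation $W^1_s$ has loss at most $k$ under any belief, and so does $W(\tau)$ from the start of any period. To see this, stop at the first favorable report in the window or at the start of period $T$, whichever comes first. If the report comes first, at date $u<T$, the conditional loss is $\ell_u<k$. Otherwise it is $k$ if a test is requested, and $(1-\pi)b\le k$ if not. A continuation that begins with a request has loss at least $k$, so it cannot do better.

*Step 2: favorable reports in the window.* For $\tau\le t<T$, (11) is positive. Since $1-\ell_t\ge\kappa$, so is $\lambda^1X(W^0_{t+1})$. Lemma 2 with $\nu=0$ and $\eta=0$ gives $\lambda^1X(M)\ge0$ for every admissible $M$ from $t+1$.

*Step 3: beliefs $b\le1-k$.* We claim that $nX(M)\ge X^*_s(n)$ for every $s\ge\tau$, every admissible $M$ from $s$, and every $n$ with $b\le1-k$. By Step 1 we may assume that there is no request at $s$.

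For $s=T$, (FD) gives $nX(M)\ge y_\varnothing R^0_0(b)\ge\min\{0,R_0^0(b)\}$. This is at least $X^*_T(n)$ because $R^1_0(b)\le0$.

For $s<T$, apply Step 2 to $M^1$, and the claim for $s+1$ to $M^0$ and $M^\varnothing$. The belief after an unfavorable report is $\ell_s\le\kappa\le1/2<1-k$, so $X^*_{s+1}(\lambda^0)=-G_s$. Hence
$$nX(M)\ge-\pi n_0G_s+(1-\pi)X^*_{s+1}(n\Lambda)=X^*_s(n).$$

*Step 4: the remaining beliefs at $\tau$.* Let $n$ be an on-path distribution of $\omega_\tau$ with $b>1-k$. Then $\tau\ne1$, because $m\le1-\kappa$. Also $\tau\ne T$, because in that case $b\le\rho\le1-k$.

The map $n'\mapsto n'X(W^1_\tau)$ is affine and increasing in $n'_1$. By (11) and $K_{\tau-1}\ge k$, it is nonpositive at $\lambda^1$. Since $n_1\le\rho$, it is nonpositive at $n$. At $(0,1)$ it equals $(1-\pi)^{T-\tau}(k-K_\tau)>0$. It therefore vanishes at some $n^+$ with $n_1\le n_1^+<1$.

The belief at $n^+$ exceeds $1-k>\kappa$, so $n^+X(W^0_\tau)\ge0$. For every admissible $M$ from $\tau$, Lemma 2 now gives
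$$n^+X(M)\ge0=n^+X(W^1_\tau).$$
Since $\ell_\tau<1-k$, there is also $n^-$ with $0<n^-_1<n_1$ whose belief is exactly $1-k$. Step 3 gives $n^-X(M)\ge n^-X(W^1_\tau)$. As $n$ is a convex combination of $n^-$ and $n^+$, we conclude that $nX(M)\ge nX(W^1_\tau)=X^*_\tau(n)$.

*Step 5: periods before $\tau$.* By Steps 3 and 4, no admissible continuation improves on $W(\tau)$ at any public belief at the start of $\tau$. This extends to earlier periods by backward induction. A request does not help, by Step 1. Without a request, the distribution of the next public belief is the same as under $W(\tau)$.

With Proposition 1, this proves part 1. Part 2 follows from Lemma 1.

*Part 3.* Let $P$ secretly draw $W(\tau^*)$ with probability $q:=\gamma/\bar\gamma$ and $W(T)$ otherwise, and announce the draw at the start of period $T$. Disclosure and obedience at $T$ remain optimal. The value $\Gamma_t$ of an earlier result is the weighted average of its values under the two windows. By (4), (5) and the definition of $\bar\gamma$, it is at most
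$$(1-\pi)^{T-t}\gamma+q\big[1-(1-\pi)^{T-t}\big]\bar\gamma=\gamma.$$
So $A$ complies, and the loss is $qL^*+(1-q)L^0$.

*Part 4.* If $k\le1-\rho$, then $\tau^*=T$ and part 2 applies. If $k>1-\rho$, use the same lottery with $W(T-1)$ in place of $W(\tau^*)$. Since (4) is strict, $A$ complies when $q>0$ is small. Under compliance, $W(T-1)$ differs from $W(T)$ only after $r_{T-1}=1$, where it loses $1-\rho$ instead of $k$. The lottery therefore strictly improves on $W(T)$. ∎

### Proof of Proposition 3

Here $\tau^*=1$, and $\ell\le\gamma$ by (2). Write $p:=\mu_0$, $\xi:=\min\{\xi_a,\xi_b\}$ and
$$\theta:=\theta_1=\frac{\rho-(1-\pi)\ell}{1-\pi\ell}.$$
Since $\ell<k<(1-\pi)\rho$, we have $0<\xi\le\xi_b\le1-2\ell\le\theta\le1$. We also use
$$1-m=p\ell+(1-p)\rho,\qquad\pi\bar\gamma=1-m-(1-p)(1-\pi\ell)\le p\ell.\tag{12}$$
In particular, $0<\delta\le\ell-\pi\gamma$.

*The proposed mechanism is IC.* In case (a), a request after $r_1=1$ is obeyed because $\rho\ge\gamma$. In case (b), $A$ refrains from testing after $r_1=1$ if $\rho\delta/(1-\pi\rho)\le\gamma$. This holds because $\rho\delta\le\rho\ell-\pi\rho\gamma\le(1-\pi\rho)\gamma$. These bounds also show that the stated probabilities lie in $[0,1]$. The other second-period constraints are immediate.

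In both cases, reporting a favorable first-period result gives shortfall $\delta$, while concealing it gives at least $c+\ell$. An unfavorable result gives a least shortfall of $1-\pi\ell$ whether or not it is reported. By (12), the value of a first-period result is
$$(1-m+c)-p\delta-(1-p)(1-\pi\ell)=\gamma,$$
so $A$ is willing not to test.

The loss is $L^*+\pi p\xi\delta$, which is the stated expression. Since $\xi\delta<k-\ell$, it is less than $L^*+\pi p(k-\ell)=L^0\le k$.

*Lower bound.* A first-period request gives loss at least $k$. It thus suffices to consider an IC mechanism with no such request. Let $X_r$ and $D_r$ be the expected values of $X$ and $D$ after $r_1=r$ under the public belief. Let $B_\varnothing:=\lambda^0B(M^\varnothing)$. First-period obedience and (FD) require
$$D_\varnothing-pD_1-(1-p)D_0\le\gamma,\qquad D_0\le B_\varnothing.$$
The inequalities $\xi\le\xi_a$ and $\xi\le\xi_b$ say that $R^1_{-\xi}(\rho)\ge0$ and $R^0_{-\xi}(\rho)\ge0$. Also $R^1_\theta(\ell)\ge R^0_\theta(\ell)=0$. Lemma 2 therefore gives $X_1\ge\xi D_1$ and $X_0\ge-\theta D_0$. With $\beta:=\pi(1-p)(\xi+\theta)$, these bounds and the two constraints yield
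$$L-(1-m)=\pi pX_1+\pi(1-p)X_0+(1-\pi)X_\varnothing\ \ge\ \Psi-\pi\xi\gamma,$$
where
$$\Psi:=(1-\pi)X_\varnothing+\pi\xi D_\varnothing-\beta B_\varnothing.$$
The proposed mechanism satisfies all four inequalities with equality. It remains to show that its continuation after silence minimizes $\Psi$.

Put
$$\alpha_1:=(1-\pi+\pi\xi)m,\qquad\alpha_0:=(1-\pi-\pi\xi)(1-m),\qquad C:=(1-\pi)k+\pi\xi c.$$
That continuation gives $\Psi^*:=C-\alpha_0-\beta(1-\pi\ell)$. We need three estimates.

(i) $\alpha_1\ge\beta\ell$. This follows from $(1-\pi)m\ge k>\ell\ge\pi(1-p)\theta\ell$ and $m\ge(1-p)\ell$.

(ii) $\alpha_0+\pi\beta\rho\ge0$. If $\pi\le1/2$, then $\alpha_0\ge0$. If $\pi>1/2$, then $\ell<k<(1-m)/2$, so $(1-p)\rho\ge(1-m)/2$ by (12). Since $\theta\ge\xi$, we get $\pi\beta\rho\ge\pi^2\xi(1-m)$. Thus $\alpha_0+\pi\beta\rho\ge(1-m)(1-\pi)(1-\pi\xi)\ge0$.

(iii) $\Psi^*\le0$. By (12),
$$\Psi^*=(1-\pi)[k-(1-m)]+\pi\xi(c+\pi\bar\gamma)-\pi(1-p)[\rho-(1-\pi)\ell].$$
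The first term is nonpositive. So is the sum of the other two, because
$$\xi(c+\pi\bar\gamma)\le\xi(c+\ell)\le k-\ell\le1-m-\ell=(1-p)(\rho-\ell).$$

If a test is requested after silence, (i) and (ii) give
$$\Psi=C+(\alpha_1-\pi\beta\ell)y_1-(\alpha_0+\pi\beta\rho)y_0-(1-\pi)\beta\ge\Psi^*.$$
If no test is requested, (i), (ii) and $y_0\le y_\varnothing$ give
$$\begin{aligned}\Psi&=\pi(\alpha_1-\beta\ell)y_1-\pi(\alpha_0+\beta\rho)y_0+(1-\pi)(\alpha_1-\alpha_0-\beta)y_\varnothing\\&\ge y_\varnothing\big[(1-\pi)\alpha_1-\alpha_0-\beta(1-\pi\ell)\big].\end{aligned}$$
Since $\kappa,\gamma\le m$, we have $(1-\pi)\alpha_1\ge C$. Hence $\Psi\ge y_\varnothing\Psi^*\ge\Psi^*$ by (iii). A random request averages the two cases. ∎

### Proof of Proposition 4

Call $(v,l)$ *attainable at* $(t,\omega)$ if some IC continuation after the disclosure of $\omega_t=\omega$ gives $A$ payoff $v$ and gives $P$ a loss of at most $l$. Necessarily $v\in[0,1]$. Constant assignment lotteries attain $(v,1)$ for every such $v$. The attainable set is convex, by public randomization and Proposition 1. By the Markov property, $v$ does not depend on what $A$ concealed earlier. His earlier incentives therefore depend on the continuation only through $v$.

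*One spell of silence.* Consider the periods after a disclosure at $t$, or after the start ($t=0$), up to the next disclosure. Along the silent path, let $q_s\ge0$ be the probability that the first request comes at $s$, and let $Q_s:=1-\sum_{u=t+1}^sq_u\ge0$. Define the following scaled variables.

- $(V^R_{s\omega},L^R_{s\omega})$ is $q_s$ times the attainable pair used after a requested report $\omega$ at $s$.
- $(V^F_{s\omega},L^F_{s\omega})$ is $Q_s$ times the pair used after an unrequested report.
- $\bar x\in[0,Q_T]$ is $Q_T$ times the probability of approval after no request and no report.

The agent's type $i$ is the date and value of the last result he observed, and $i=o$ denotes his type at the start of the spell. Let the row vector $p^i_s$ be his distribution over $\omega_s$. Among strategies that disclose everything from $s$ on, his best payoff, multiplied by $Q_{s-1}$, satisfies $U^i_{T+1}=\bar x$ and
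$$U^i_s=\max\{p^i_sV^R_s-cq_s,\ \pi p^i_sV^R_s\}+\max\{\pi p^i_sV^F_s+(1-\pi)U^i_{s+1},\ p^i_sV^F_s-cQ_s\}.\tag{13}$$

Compliance is optimal if and only if, for all $s$ and $\omega$, the first entries attain both maxima for $i=o$, and $V^F_{s\omega}\ge U^{(s,\omega)}_{s+1}$. These conditions are clearly necessary. Conversely, concealing a requested result yields zero. The last inequalities then show, by backward induction, that no type gains from concealment. So (13) gives the unrestricted best payoff, and type $o$ obeys.

These conditions can be written as linear constraints. For $i=o$, (13) becomes a linear equation and two linear inequalities. For $i\ne o$, only upper bounds on $U^i$ matter, so we can require $U^i_s$ to be at least each of the four possible sums. The agent's payoff is $U^o_{t+1}$. With $b$ the public belief, the loss is at most
$$\sum_{s=t+1}^T(1-\pi)^{s-t-1}\big[kq_s+p^o_s(L^R_s+\pi L^F_s)\big]+(1-\pi)^{T-t}\big[(1-b)\bar x+b(Q_T-\bar x)\big],\tag{14}$$
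with equality when the later pairs record exact losses. If the later pairs are restricted to the convex hulls of finite lists, we obtain a linear program. Its variables include nonnegative weights on each list that sum to $q_s$ or $Q_s$.

*Constructing the lists.* Let $J:=\lceil T/\varepsilon\rceil$. At $(T,\omega)$ use the list $\{(0,\omega),(1,1-\omega)\}$. Then proceed through $t=T-1,\dots,1$. For each $\omega$ and each $j=0,\dots,J$, find the least and the greatest payoff $v$ subject to (14) being at most $j/J$. When the program is feasible, add both pairs $(v,j/J)$ to the list at $(t,\omega)$. All listed pairs are attainable.

We claim that, for every attainable $(v,l)$ at $(t,\omega)$, the convex hull of the list contains a pair $(v,l')$ with $l'\le\min\{1,\,l+(T-t)/J\}$. This is clear at $T$.

For $t<T$, take a continuation attaining $(v,l)$ and replace each later pair by the one that the claim supplies. Incentives are unchanged. The loss rises by at most $(T-t-1)/J$, since the possible next disclosures are mutually exclusive. The same replacement, applied to a constant lottery, gives payoff $v$ and a value of (14) of at most 1. Round the smaller of these two values up to a multiple $j/J$. Then $v$ lies between the two payoffs listed for $j$, which proves the claim.

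Finally, minimize (14) for $t=0$. By the claim, the resulting mechanism is within $T/J\le\varepsilon$ of the optimum. We have solved $O(TJ)$ programs, each with $O(TJ+T^2)$ variables and constraints. ∎
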